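# A Short Analysis of Zeroth-Order Algorithms for Nonconvex-Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the oracle complexity theorems of Wang, Balasubramanian, Ma and Razaviyayn for Zeroth-Order Gradient Descent Ascent (`ZO-GDA`) and its multi-step variant (`ZO-GDMSA`). The mean of a zeroth-order step is an average of exact gradient steps taken from shifted points. Jensen's inequality therefore reduces the analysis to two first-order inequalities whose sum telescopes. The argument treats both algorithms at once and admits the original parameters. It also improves the complexities to $\mathcal O(\kappa^2(d_1+d_2)\epsilon^{-2})$ and $\mathcal O(\kappa(d_1+\kappa d_2)\epsilon^{-2})$.

The original proofs tacitly require the constraint on the maximization variable to be inactive, and we show by example that the original statements are false without such a condition. For an arbitrary closed convex constraint, our proof gives the same bounds after one estimator is exchanged for another of no greater cost. An extension to stochastic oracles takes a few more lines.

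## 1 Introduction

A zeroth-order algorithm sees its objective only through function values. We consider such algorithms for the deterministic problem
$$
\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y) \tag{1}
$$
and for its stochastic form, in which
$$
f(x,y)=\mathsf E_\xi F(x,y,\xi). \tag{2}
$$
The function $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$ with condition number $\kappa$. The set $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex. The goal is an $\epsilon$-stationary point of $g(x)=\max_{y\in\mathcal Y}f(x,y)$.

The main result of Wang, Balasubramanian, Ma and Razaviyayn [WBMR22] is that `ZO-GDA` solves (1) with $\mathcal O(\kappa^5(d_1+d_2)\epsilon^{-2})$ function values, and that `ZO-GDMSA` does so with $\mathcal O(\kappa(d_1+\kappa d_2\log\epsilon^{-1})\epsilon^{-2})$. Their analysis imports a series of estimates for Gaussian smoothed functions from [NS17]. For `ZO-GDA` it then follows the first-order analysis of [LJJ20]: it unrolls a recursion for the error in $y$, bounds the resulting double sum, and absorbs a feedback term. The multi-step algorithm and each stochastic variant receive separate proofs.

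Later work replaces the unrolling by a potential function. Xu, Wang, Wang and Dai [XWWD22] analyze an alternating zeroth-order method for unconstrained problems. They use the potential $\frac32g-\frac12f$, three smoothness expansions, and imported smoothing estimates.

The argument closest to ours is the first-order analysis of Chen, Sun and Yin [CSY21]. We take from it the potential $g(x)+c\|y-y^*(x)\|^2$, where $y^*(x)$ is the inner maximizer, and the idea of charging the motion of $y^*$ to the descent step. An inner loop of length $\Theta(\kappa)$ also appears there. That analysis has no constraint, and it assumes Lipschitz Hessians and uniformly bounded variance. The last assumption fails for the Gaussian estimator.

Our treatment of the estimators also has precedents. Gradients at shifted points serve as inexact oracles in [DGN14], variance is measured against the biased mean in [AS20], and averaged zeroth-order iterations are viewed as perturbed first-order ones in [FBS26]. It is also known that analyses of projected Gaussian methods leave a variance term unless the batch grows; see, for example, [FPBS25].

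**Our Contributions.** Table 1 compares the deterministic bounds.

(i) We prove both deterministic theorems by one argument, given in Appendix B. No smoothed function is introduced, and there is no double sum or feedback term. The proof relies only on textbook facts.

(ii) The argument covers the parameters of [WBMR22] and also better ones. It lowers $\kappa^5$ to $\kappa^2$ for `ZO-GDA`. For `ZO-GDMSA` it removes the logarithm and the need for a bounded $\mathcal Y$.

(iii) We correct the scope of the theorems. They hold for the unchanged algorithms when the constraint is inactive, and they can fail otherwise (Proposition 3.1). They hold for every closed convex $\mathcal Y$ if the ascent step uses Gupal's estimator [Gup77].

(iv) The same argument handles stochastic oracles. Under bounded variance our ascent batch is $\kappa$ times the one printed in [WBMR22], so one of the stochastic bounds stated there is not recovered (Remark 4.2).

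| Algorithm | Analysis | Function values | Constraint on $y$ |
|---|---|---|---|
| `ZO-GDA` | [WBMR22] | $\mathcal O(\kappa^5(d_1+d_2)\epsilon^{-2})$ | inactive (see Section 3.3) |
| `ZO-GDMSA` | [WBMR22] | $\mathcal O(\kappa(d_1+\kappa d_2\log\epsilon^{-1})\epsilon^{-2})$ | bounded and inactive |
| `ZO-AGDA` | [XWWD22] | $\mathcal O(\kappa(d_1+\kappa^2d_2)\epsilon^{-2})$ | none |
| `ZO-GDA` | Theorem 1 | $\mathcal O(\kappa^2(d_1+d_2)\epsilon^{-2})$ | inactive, or arbitrary with (4) |
| `ZO-GDMSA` | Theorem 2 | $\mathcal O(\kappa(d_1+\kappa d_2)\epsilon^{-2})$ | inactive, or arbitrary with (4) |

*Table 1: Oracle complexities for problem (1). The bound of [XWWD22] needs only a Polyak–Łojasiewicz condition in $y$.*

Section 2 sets out the assumptions and the estimators. Sections 3 and 4 state the deterministic and stochastic results, and Section 5 concludes. All proofs are in the appendices.

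## 2 Preliminaries

Norms are Euclidean. For a random vector $V$ we write $\operatorname{Var}V=\mathsf E\|V-\mathsf EV\|^2$.

**Assumption 1.** The gradient of $f$ is $\ell$-Lipschitz on $\mathbb R^{d_1+d_2}$, and each $f(x,\cdot)$ is $\tau$-strongly concave. The set $\mathcal Y$ is nonempty, closed and convex. The function $g$ is bounded below.

This is the standing assumption of [WBMR22], without boundedness of $\mathcal Y$. Gaussian queries leave $\mathcal Y$, so both there and here the conditions on $f$ are needed on the whole space. Put
$$
\kappa=\ell/\tau,\qquad L_g=(1+\kappa)\ell,\qquad y^*(x)=\operatorname*{argmax}_{y\in\mathcal Y}f(x,y),\qquad n(x)=\nabla_yf(x,y^*(x)).
$$
We call the constraint *inactive* if $n(x)=0$ for all $x$. This is the case when $\mathcal Y=\mathbb R^{d_2}$, and more generally when $y^*(x)$ always lies in the interior of $\mathcal Y$.

For problem (2) we also use the following assumption.

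**Assumption 2.** Each $F(\cdot,\cdot,\xi)$ has an $\ell$-Lipschitz gradient. There are $\rho_1,\rho_2\ge1$ and $\sigma_1,\sigma_2\ge0$ such that, on $\mathbb R^{d_1}\times\mathcal Y$,
$$
\mathsf E_\xi\|\nabla_xF\|^2\le\rho_1\|\nabla_xf\|^2+\sigma_1^2,\qquad
\mathsf E_\xi\|\nabla_yF\|^2\le\rho_2\|\nabla_yf\|^2+\sigma_2^2 .
$$

Uniformly bounded variance is the case $\rho_i=1$, and the Strong Growth Condition is the case $\sigma_i=0$. Smoothness of the samples also underlies the stochastic moment bounds used in [WBMR22].

### 2.1 Zeroth-order gradient estimator

Let $h:\mathbb R^d\to\mathbb R$ have an $\ell$-Lipschitz gradient, and let $\mu>0$. The *Gaussian estimator* [NS17] of $\nabla h(z)$ with batch size $q$ is
$$
V=\frac1q\sum_{i=1}^q\frac{h(z+\mu u_i)-h(z)}{\mu}\,u_i,\qquad u_i\sim N(0,I_d)\ \text{independent}. \tag{3}
$$
The *coordinate estimator* of Gupal [Gup77] draws $v$ uniformly from $[-\mu,\mu]^d$ and has entries
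$$
V_j=\frac{h(z+v^{j,\mu})-h(z+v^{j,-\mu})}{2\mu},\qquad j=1,\dots,d, \tag{4}
$$
where $v^{j,t}$ is $v$ with its $j$th entry replaced by $t$. These estimators cost $q+1$ and $2d$ function values, respectively.

The convergence proof uses them only through the following property.

**Definition 2.1.** Let $\beta\ge0$ and $n\in\mathbb R^d$. A random vector $V$ is a *$(\beta,n)$-estimator* of $\nabla h(z)$ if there is a random shift $v$, with $\mathsf Ev=0$ and $\ell^2\mathsf E\|v\|^2\le\beta^2$, such that
$$
\mathsf EV=\mathsf E\nabla h(z+v),\qquad \operatorname{Var}V\le2\|\mathsf EV-n\|^2+\beta^2 .
$$

Thus $V$ is on average an exact gradient at a nearby point, and its noise is small when that gradient is close to $n$. The property persists when $\beta$ is increased.

We write $G(x,y)$ for the Gaussian estimator of $\nabla_xf(x,y)$ with parameters $\mu_1,q_1$. We write $H(x,y)$ for an estimator of $\nabla_yf(x,y)$ with parameter $\mu_2$. Every call uses fresh randomness.

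### 2.2 Complexity Measure

**Definition 2.2.** A run *reaches an $\epsilon$-stationary point within $S$ iterations* if
$$
\min_{1\le s\le S}\mathsf E\|\nabla g(x_s)\|^2\le\epsilon^2 .
$$

This is the criterion of [WBMR22]. We fix $\epsilon\in(0,1)$ and a starting point $(x_0,y_0)\in\mathbb R^{d_1}\times\mathcal Y$, and set
$$
\Delta=g(x_0)-\inf g,\qquad R=\|y_0-y^*(x_0)\|,\qquad \epsilon_1=\frac{\epsilon}{4},\qquad \epsilon_2=\frac{\epsilon}{12\sqrt\kappa}.
$$
If $\mathcal Y$ is bounded, then $R$ is at most its diameter. The notation $\mathcal O(\cdot)$ hides dependence on $\ell$, $\Delta$ and $R$.

## 3 Zeroth-order Algorithms for Deterministic Minimax Problems

Throughout this section,
$$
\eta_2=\frac1{6\ell},\qquad q_i=2(d_i+6),\qquad 0<\mu_i\le\frac{\epsilon_i}{\ell(d_i+2)}\qquad(i=1,2). \tag{5}
$$
We work in either of two settings.

- **Setting I.** The constraint is inactive and $H$ is the Gaussian estimator with batch size $q_2$. The algorithms are then exactly those of [WBMR22].
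- **Setting II.** The set $\mathcal Y$ is any closed convex set and $H$ is the coordinate estimator, which costs $2d_2<q_2$ function values.

### 3.1 Zeroth-Order Gradient Descent Ascent

**Algorithm 1 (`ZO-GDA`).** For $s=0,\dots,S-1$, set
$$
x_{s+1}=x_s-\eta_1G(x_s,y_s),\qquad y_{s+1}=\operatorname{Proj}_{\mathcal Y}\big(y_s+\eta_2H(x_s,y_s)\big).
$$

**Theorem 1.** *Let Assumption 1 and (5) hold, in Setting I or II. If*
$$
0<\eta_1\le\frac1{48\kappa L_g},\qquad S\ge\Big(\frac{4\Delta}{\eta_1}+16\kappa\ell^2R^2\Big)\epsilon^{-2},
$$
*then `ZO-GDA` reaches an $\epsilon$-stationary point within $S$ iterations. With the largest admissible $\eta_1$, this takes $\mathcal O(\kappa^2(d_1+d_2)\epsilon^{-2})$ function values.*

**Remark 3.1.** The choices in [WBMR22] are
$$
\eta_1=\frac{1}{4\cdot12^4\kappa^2(\kappa+1)^2(\ell+1)},\qquad \mu_i=\mathcal O(\epsilon d_i^{-3/2}\kappa^{-2}).
$$
They are admissible here, since $d_i+2\le3d_i^{3/2}$. For this step size Theorem 1 needs only $S=\mathcal O(\kappa^4\epsilon^{-2})$, which implies their statement with $S=\mathcal O(\kappa^5\epsilon^{-2})$.

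### 3.2 Zeroth-Order Gradient Descent Multi-Step Ascent

**Algorithm 2 (`ZO-GDMSA`).** For $s=0,\dots,S-1$:

1. Starting from $y=y_s$, repeat $y\leftarrow\operatorname{Proj}_{\mathcal Y}(y+\eta_2H(x_s,y))$ a total of $T$ times, and call the result $y_{s+1}$.
2. Set $x_{s+1}=x_s-\eta_1G(x_s,y_{s+1})$.

**Theorem 2.** *Let Assumption 1 and (5) hold, in Setting I or II. If*
$$
0<\eta_1\le\frac1{12L_g},\qquad T\ge6\kappa,\qquad S\ge\Big(\frac{4\Delta}{\eta_1}+4\ell^2R^2\Big)\epsilon^{-2},
$$
*then `ZO-GDMSA` reaches an $\epsilon$-stationary point within $S$ iterations. With $\eta_1=1/(12L_g)$ and $T=\lceil6\kappa\rceil$, this takes $\mathcal O(\kappa(d_1+\kappa d_2)\epsilon^{-2})$ function values.*

**Remark 3.2.** The choices in [WBMR22] are again admissible. They are $\eta_1=1/(12L_g)$, $\mu_1=\mathcal O(\epsilon d_1^{-3/2})$ and $\mu_2=\mathcal O(\epsilon\kappa^{-1/2}d_2^{-3/2})$, with $T$ of order $\kappa\log\epsilon^{-1}$ and $S$ of order $\kappa\epsilon^{-2}$. The logarithm is unnecessary because the inner loop only has to halve the distance to $y^*(x_s)$.

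### 3.3 Active constraints

The theorems of [WBMR22] are stated for the Gaussian estimator and any bounded closed convex $\mathcal Y$. However, the proofs of their Lemmas B.1 and C.1 use
$$
\|\nabla_yf(x,y)\|^2\le2\ell\,\big(g(x)-f(x,y)\big).
$$
At $y=y^*(x)$ this says $n(x)=0$, so those proofs apply only in Setting I. The next result shows that no other proof can remove the restriction.

**Proposition 3.1.** *Let $x\in\mathbb R$, $y=(a,a')\in\mathcal Y=[-1,1]^2$, $y_0=(1,1)$, and*
$$
f(x,y)=xa+2a'-\tfrac12\|y\|^2 .
$$
*Assumption 1 holds with $\ell=2$ and $\tau=1$. Fix any $\eta_1,\eta_2>0$ and $q_1,q_2\ge1$, and run Algorithm 1 or 2 with Gaussian estimators. There is $c>0$, independent of $x_0,\mu_1,\mu_2$ and $T\ge1$, such that $\mathsf E|g'(x_s)|^2\ge c$ for all $s\ge1$.*

The step and batch sizes in the deterministic theorems of [WBMR22] do not depend on $\epsilon$. Their conclusions therefore fail on this example once $\epsilon^2<c$. Setting II restores the claimed complexities for every constraint set.

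## 4 Zeroth-order Algorithms for Stochastic Minimax Problems

`ZO-SGDA` and `ZO-SGDMSA` are Algorithms 1 and 2 with stochastic Gaussian estimators. In the $i$th summand of (3), both function values are taken from $F(\cdot,\cdot,\xi_i)$, for an independent sample $\xi_i$. Put
$$
\bar\sigma_1=\sigma_1,\qquad \bar\sigma_2=\sigma_2+\sqrt{\rho_2}\,\sup_x\|n(x)\|,
$$
so that $\bar\sigma_2=\sigma_2$ when the constraint is inactive.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\bar\sigma_2<\infty$. Take*
$$
\eta_2=\frac1{6\ell},\qquad 0<\mu_i\le\frac{\epsilon_i}{3\ell(d_i+2)},\qquad q_i\ge(d_i+2)\max\Big\{\rho_i,\frac{9\bar\sigma_i^2}{\epsilon_i^2}\Big\}.
$$
*Choose $\eta_1,S$ as in Theorem 1 for `ZO-SGDA`, and $\eta_1,T,S$ as in Theorem 2 for `ZO-SGDMSA`. Then each algorithm reaches an $\epsilon$-stationary point within $S$ iterations. With the best admissible $\eta_1,T,S$, the numbers of function values are $\mathcal O(\kappa^2(q_1+q_2)\epsilon^{-2})$ and $\mathcal O(\kappa(q_1+\kappa q_2)\epsilon^{-2})$, respectively.*

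The next two remarks concern an inactive constraint.

**Remark 4.1.** Under the Strong Growth Condition, the batches $q_i=\lceil\rho_i(d_i+6)\rceil$ of [WBMR22] suffice. The complexities are
$$
\mathcal O\big(\kappa^2(\rho_1d_1+\rho_2d_2)\epsilon^{-2}\big)\qquad\text{and}\qquad\mathcal O\big(\kappa(\rho_1d_1+\kappa\rho_2d_2)\epsilon^{-2}\big),
$$
and both improve on the bounds stated there. We keep $\mu_i$ proportional to $\epsilon$. That factor is absent from their statements for this case, although the bias terms in their final estimates require it.

**Remark 4.2.** Under bounded variance, the leading terms are
$$
\mathcal O\big(\kappa^2(d_1\sigma_1^2+\kappa d_2\sigma_2^2)\epsilon^{-4}\big)\qquad\text{and}\qquad\mathcal O\big(\kappa(d_1\sigma_1^2+\kappa^2d_2\sigma_2^2)\epsilon^{-4}\big).
$$
Our $q_2$ exceeds that of [WBMR22] by a factor of order $\kappa$. The first bound still improves on their $\kappa^5$ bound for `ZO-SGDA`.

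For `ZO-SGDMSA` they state $\kappa\log\epsilon^{-1}$ where we have $\kappa^2$, and we do not prove that statement. Their argument incurs the same loss: the residual $\delta$ in the proof of their Lemma E.1 is at least $\kappa\epsilon^2/(6\ell^2)$, while the lemma requires it to be at most $\epsilon^2$.

## 5 Conclusions

Zeroth-order descent ascent needs two facts about its estimators. The mean must be an average of nearby gradients, and the variance must be small at the point being sought. These facts yield the theorems for `ZO-GDA` and `ZO-GDMSA` through one telescoping inequality, with better complexities than first stated. The Gaussian estimator loses the second property at an active constraint, while the coordinate estimator keeps it.

## A Technical Preparations

We use the nonexpansiveness of $\operatorname{Proj}_{\mathcal Y}$ and the following textbook inequalities [Nes04, Lemma 1.2.3 and Section 2.1]. If $\nabla h$ is $\ell$-Lipschitz, then
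$$
|h(z+e)-h(z)-\langle\nabla h(z),e\rangle|\le\tfrac\ell2\|e\|^2. \tag{6}
$$
If $h$ is also $\tau$-strongly concave and $w=\nabla h(z+e)-\nabla h(z)$, then
$$
\|w\|^2\le-\ell\langle w,e\rangle,\qquad \langle w,e\rangle\le-\tau\|e\|^2. \tag{7}
$$

The first lemma is standard [LJJ20, Lemma 4.3]. We include its proof for completeness.

**Lemma A.1.** *The map $y^*$ is $\kappa$-Lipschitz, $\nabla g(x)=\nabla_xf(x,y^*(x))$, and $\nabla g$ is $L_g$-Lipschitz.*

*Proof.* Let $y=y^*(x)$ and $y'=y^*(x')$. Optimality gives $\langle\nabla_yf(x,y),y'-y\rangle\le0\le\langle\nabla_yf(x',y'),y'-y\rangle$. Hence, by (7),
$$
\begin{aligned}
\tau\|y'-y\|^2&\le\langle\nabla_yf(x,y)-\nabla_yf(x,y'),y'-y\rangle\\
&\le\langle\nabla_yf(x',y')-\nabla_yf(x,y'),y'-y\rangle\le\ell\|x'-x\|\,\|y'-y\|.
\end{aligned}
$$
This is the first claim. Next,
$$
f(x',y)-f(x,y)\le g(x')-g(x)\le f(x',y')-f(x,y').
$$
By (6) and the first claim, both outer terms equal $\langle\nabla_xf(x,y),x'-x\rangle+o(\|x'-x\|)$. This identifies $\nabla g$. Finally, $\|\nabla g(x')-\nabla g(x)\|\le\ell(\|x'-x\|+\|y'-y\|)\le L_g\|x'-x\|$. ∎

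**Lemma A.2.** *Let $b=\ell\mu(d+2)$.*

*(a) If $q\ge2(d+2)$, the Gaussian estimator (3) is a $(b,0)$-estimator.*

*(b) The coordinate estimator (4) is a $(b,n)$-estimator for every $n$.*

*Proof.* (a) Let $u\sim N(0,I_d)$. Gaussian integration by parts gives $\mathsf EV=\mathsf E\nabla h(z+\mu u)$. The shift $v=\mu u$ is centered, and $\ell^2\mathsf E\|v\|^2=\ell^2\mu^2d\le b^2/4$. In particular,
$$
\|\nabla h(z)-\mathsf EV\|\le b/2. \tag{8}
$$
By (6), a single summand of (3) has the form $U=\langle\nabla h(z),u\rangle u+r$ with $\|r\|\le\frac12\ell\mu\|u\|^3$. The relevant Gaussian moments are $\mathsf E[\langle a,u\rangle^2\|u\|^2]=(d+2)\|a\|^2$ and $\mathsf E\|u\|^6=d(d+2)(d+4)\le(d+2)^3$. The triangle inequality in $L^2$ gives
$$
(\mathsf E\|U\|^2)^{1/2}\le\sqrt{d+2}\,\big(\|\nabla h(z)\|+b/2\big). \tag{9}
$$
By independence, (8) and (9),
$$
\operatorname{Var}V\le\tfrac1q\mathsf E\|U\|^2\le\tfrac12(\|\mathsf EV\|+b)^2\le\|\mathsf EV\|^2+b^2 .
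$$

(b) We have $V_j=\frac1{2\mu}\int_{-\mu}^{\mu}\partial_jh(z+v^{j,t})\,dt$, so $\mathsf EV=\mathsf E\nabla h(z+v)$, with $\mathsf Ev=0$. Every point of the cube has norm at most $\mu\sqrt d$. Hence $\ell^2\mathsf E\|v\|^2\le b^2$ and $|V_j-\partial_jh(z)|\le\ell\mu\sqrt d$. It follows that $\operatorname{Var}V\le\ell^2\mu^2d^2\le b^2$. ∎

## B Convergence analysis of `ZO-GDA` and `ZO-GDMSA`

By Lemma A.2 and (5), both settings have the following property.

> **(E)** $G(x,y)$ is an $(\epsilon_1,0)$-estimator of $\nabla_xf(x,y)$, and $H(x,y)$ is an $(\epsilon_2,n(x))$-estimator of $\nabla_yf(x,y)$.

We use nothing else about the estimators. Since $\nabla f$ grows at most linearly, (E) and induction show that all iterates have finite second moments. Thus all expectations below are finite.

**Lemma B.1.** *Fix $x$ and $y\in\mathcal Y$, and let $y^+=\operatorname{Proj}_{\mathcal Y}(y+\eta_2H(x,y))$ with $\eta_2=1/(6\ell)$. Under (E),*
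$$
\ell^2\,\mathsf E\|y^+-y^*(x)\|^2\le\Big(1-\frac1{4\kappa}\Big)\ell^2\|y-y^*(x)\|^2+\frac98\epsilon_2^2 .
$$

*Proof.* Write $y^*=y^*(x)$ and $n=n(x)$. Let $v$ be the shift associated with $H$, and put
$$
e=y+v-y^*,\qquad w=\nabla_yf(x,y+v)-n .
$$
Then $\mathsf Ee=y-y^*$ and $\mathsf Ew=\mathsf EH-n$. Optimality gives $y^*=\operatorname{Proj}_{\mathcal Y}(y^*+\eta_2n)$. By nonexpansiveness, (E) and Jensen's inequality,
$$
\begin{aligned}
\mathsf E\|y^+-y^*\|^2&\le\mathsf E\|y-y^*+\eta_2(H-n)\|^2=\|\mathsf E(e+\eta_2w)\|^2+\eta_2^2\operatorname{Var}H\\
&\le\mathsf E\big[\|e\|^2+2\eta_2\langle w,e\rangle+3\eta_2^2\|w\|^2\big]+\eta_2^2\epsilon_2^2 .
\end{aligned}
$$
By (7), the bracket is at most $\|e\|^2+\frac1{4\ell}\langle w,e\rangle\le(1-\frac1{4\kappa})\|e\|^2$. Since $v$ is centered, $\ell^2\mathsf E\|e\|^2\le\ell^2\|y-y^*\|^2+\epsilon_2^2$. The claim follows from $1+\frac1{36}\le\frac98$. ∎

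**Proof of Theorems 1 and 2.** Define
$$
(\theta,z_s)=\Big(\frac1{8\kappa},\,y_s\Big)\ \text{ for Algorithm 1},\qquad
(\theta,z_s)=\Big(\frac12,\,y_{s+1}\Big)\ \text{ for Algorithm 2}.
$$
In both cases $x_{s+1}=x_s-\eta_1G_s$ with $G_s=G(x_s,z_s)$, and the step size condition reads $L_g\eta_1\le\theta/6$. Let $\delta_s=\ell^2\,\mathsf E\|y_s-y^*(x_s)\|^2$.

*Ascent.* Since $9\kappa\epsilon_2^2=\epsilon_1^2$, Lemma B.1 gives
$$
\ell^2\,\mathsf E\|y_{s+1}-y^*(x_s)\|^2\le(1-\theta)^2\delta_s+\theta\epsilon_1^2 . \tag{10}
$$
Indeed, for Algorithm 1 we have $1-\frac1{4\kappa}\le(1-\theta)^2$ and $\frac98\epsilon_2^2=\theta\epsilon_1^2$. For Algorithm 2 we apply the lemma $T$ times. The contraction factor is at most $\exp(-3/2)<\frac14$, and the errors sum to at most $4\kappa\cdot\frac98\epsilon_2^2=\theta\epsilon_1^2$.

By Lemma A.1,
$$
\ell\|y^*(x_{s+1})-y^*(x_s)\|\le\ell\kappa\eta_1\|G_s\|\le\tfrac\theta2\|G_s\|.
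$$
Combining this with (10) through the inequality $\|A+B\|^2\le\|A\|^2/(1-\theta)+\|B\|^2/\theta$ gives
$$
\delta_{s+1}\le(1-\theta)\delta_s+2\theta\epsilon_1^2+\tfrac\theta4\mathsf E\|G_s\|^2 .
$$
Equivalently,
$$
\delta_s-\tfrac14\mathsf E\|G_s\|^2\le\frac{\delta_s-\delta_{s+1}}{\theta}+2\epsilon_1^2 . \tag{11}
$$

*Descent.* Let $m=\mathsf E[G_s\mid x_s,z_s]$. By (E), $m$ is an average of the gradients $\nabla_xf(x_s+v,z_s)$, while $\nabla g(x_s)=\nabla_xf(x_s,y^*(x_s))$. Jensen's inequality, together with (10) when $z_s=y_{s+1}$, gives
$$
\mathsf E\|m-\nabla g(x_s)\|^2\le\epsilon_1^2+\ell^2\,\mathsf E\|z_s-y^*(x_s)\|^2\le\delta_s+\tfrac32\epsilon_1^2 .
$$
The variance bound in (E) gives $\mathsf E\|m\|^2\ge\frac13(\mathsf E\|G_s\|^2-\epsilon_1^2)$. Now apply (6) to $g$, using $L_g\eta_1\le\frac1{12}$:
$$
\begin{aligned}
\frac2{\eta_1}\mathsf E[g(x_{s+1})-g(x_s)]
&\le-2\,\mathsf E\langle\nabla g(x_s),m\rangle+\tfrac1{12}\mathsf E\|G_s\|^2\\
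&=\mathsf E\big[\|m-\nabla g(x_s)\|^2-\|m\|^2-\|\nabla g(x_s)\|^2\big]+\tfrac1{12}\mathsf E\|G_s\|^2\\
&\le-\mathsf E\|\nabla g(x_s)\|^2+\Big(\delta_s-\tfrac14\mathsf E\|G_s\|^2\Big)+2\epsilon_1^2 .
\end{aligned} \tag{12}
$$

*Sum.* The term in parentheses in (12) is the left side of (11). Put
$$
P_s=\frac2{\eta_1}\big(\mathsf Eg(x_s)-\inf g\big)+\frac{\delta_s}\theta\ \ge0 .
$$
Adding (11) and (12), and using $4\epsilon_1^2=\epsilon^2/4$, we obtain
$$
\mathsf E\|\nabla g(x_s)\|^2\le P_s-P_{s+1}+\frac{\epsilon^2}4 .
$$
Sum over $s=0,\dots,S$, where the iteration with index $S$ is carried out only in the analysis. Since $S+1\le2S$,
$$
\min_{1\le s\le S}\mathsf E\|\nabla g(x_s)\|^2\le\frac1S\Big(\frac{2\Delta}{\eta_1}+\frac{\ell^2R^2}{\theta}\Big)+\frac{\epsilon^2}2\le\epsilon^2 .
$$

The run uses at most $S(q_1+1)+ST(q_2+1)$ function values, with $T=1$ for Algorithm 1. This gives the stated complexities. ∎

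## C Proof of Proposition 3.1

The Hessian of $f$ has norm less than $2$, and $g(x)\ge f(x,0)=0$. By Lemma A.1, $g'(x)=\operatorname{Proj}_{[-1,1]}(x)$, so $|g'(x)|^2=\min\{1,x^2\}$.

Consider an ascent step from any $(x,y)$ with $y=(a,a')\in\mathcal Y$, using Gaussian directions $(u_i,u_i')$. The first coordinate of $y+\eta_2H$ is $A+B$, where
$$
A=a+\frac{\eta_2}{q_2}\sum_iu_i\Big[(x-a)u_i-\frac{\mu_2}2\big(u_i^2+(u_i')^2\big)\Big],\qquad B=\eta_2(2-a')Z,\qquad Z=\frac1{q_2}\sum_iu_iu_i' .
$$
Changing the signs of all the $u_i'$ shows that $A+B$ and $A-B$ have the same law. Also, $\max\{|A+B|,|A-B|\}\ge|B|\ge\eta_2|Z|$. So after projection the first coordinate is $\pm1$ with probability at least
$$
p=\tfrac12\Pr(\eta_2|Z|\ge1)>0 .
$$
Since $y_0=(1,1)$, every descent step of either algorithm uses a point with $a=\pm1$ with probability at least $p$.

That step is $x_{s+1}=x_s-\eta_1aW$, where $W\sim\chi^2_{q_1}/q_1$ is independent of $(x_s,a)$. When $a=\pm1$, we have $|x_{s+1}|=|ax_s-\eta_1W|$. The function
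$$
\psi(t)=\mathsf E\min\{1,(t-\eta_1W)^2\}
$$
is continuous and positive, and it tends to $1$ as $|t|\to\infty$. Hence $\inf\psi>0$, and $\mathsf E|g'(x_{s+1})|^2\ge c:=p\inf\psi$ for all $s\ge0$. The constant $c$ depends only on $\eta_1,\eta_2,q_1,q_2$. ∎

## D Convergence analysis of `ZO-SGDA` and `ZO-SGDMSA`

**Proof of Theorem 3.** By Appendix B, it suffices to check (E). Take $(V,n)=(G,0)$ for $i=1$ and $(V,n)=(H,n(x))$ for $i=2$. Let $h$ be $f$ as a function of the corresponding variable $z$, and let $b=\ell\mu_i(d_i+2)\le\epsilon_i/3$.

Averaging over the samples $\xi$ first shows that $\mathsf EV$ is the same as in Lemma A.2(a). The conditions on the shift and the bound (8) therefore still hold.

Now apply the computation behind (9) to each sample function. Assumption 2 gives
$$
(\operatorname{Var}V)^{1/2}\le\sqrt{\frac{d_i+2}{q_i}}\,\Big(\sqrt{\rho_i}\,\|\nabla h(z)\|+\sigma_i+\frac b2\Big).
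$$
By (8), $\|\nabla h(z)\|\le\|\mathsf EV-n\|+\|n\|+b/2$. The two lower bounds on $q_i$ then yield
$$
(\operatorname{Var}V)^{1/2}\le\|\mathsf EV-n\|+b+\bar\sigma_i\sqrt{\frac{d_i+2}{q_i}}\le\|\mathsf EV-n\|+\frac23\epsilon_i .
$$
Squaring gives $\operatorname{Var}V\le2\|\mathsf EV-n\|^2+\epsilon_i^2$, which is (E). Each estimator costs $2q_i$ function values, and the complexities follow. ∎
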